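# Two-Grid Convergence Theory with Bounded Transient Growth for Nonsymmetric and Indefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal algebraic multigrid (AMG) theory asks how fast a two-grid method can converge once the relaxation $M$ and the coarse dimension $n_c$ are fixed. For nonsingular $A$ and $M$ with $M^{-1}A$ diagonalizable, existing theory spends one coarse unknown on each slowly converging generalized eigenvector. This is optimal in the norm that makes the eigenvectors orthonormal. Under the same assumptions, we optimize over all complex transfer operators and all inner product norms. Let $C_*$ be the least distortion, relative to the eigenvector norm, of such a norm in which some two-grid method contracts by a given factor $r$. We prove that $L\le\log C_*\le33L+46$, where $L$ is an explicit measure of how tightly the slow eigenvalues are packed. With $2n_c-1$ coarse unknowns, distortion $8(1+2L)e^L$ suffices. The lower bound is attained in an advection example. For relaxations with spectral radius at most one, it follows that the coarse dimension needed for bounded transient growth is governed by the largest local cluster of slow eigenvalues, and not by their total number. For a one-dimensional upwind problem, this raises the gap $1-r$ from order $(n_c/n)^2$ to the optimal order $n_c/n$. The transfer operators are given in closed form but are dense in general.

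## 1. Introduction

Algebraic multigrid (AMG) solves a linear system

$$A\mathbf x=\mathbf f,\qquad A\in\mathbb C^{n\times n}\ \text{nonsingular},$$

by alternating an inexpensive relaxation with a correction from a space of dimension $n_c<n$. For Hermitian positive definite (HPD) matrices, the coarse space that minimizes the energy norm of the two-grid error is spanned by the modes that the symmetrized relaxation reduces most slowly [4, 8, 19].

Ali, Brannick, Kahl, Krzysik, Schroder, and Southworth [1] extended this construction to nonsymmetric and indefinite problems. They computed the two-grid spectral radius when interpolation and restriction consist of right and left generalized eigenvectors, and identified the best selection of eigenvectors. Krzysik et al. [12] proved that this selection is optimal among all transfer operators in any norm for which the eigenvectors are orthogonal. Nabben and Rooch [13, 14] developed a theory for a prescribed HPD norm, including optimal compatible transfer operators and V-cycle bounds. For the cycle considered here, their optimality theory takes the relaxation to be normal in that norm. On the other hand, Ciaramella and Vanzan [6] showed that eigenvectors need not minimize the spectral radius, as one might expect from pole placement in control theory [18].

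These results describe two extremes. Optimality in the eigenvector norm demands that every cycle reduce every error by the final rate. Optimality in spectral radius places no limit on how much the error may grow first. A solver is useful between these extremes, when its error after $j$ cycles is at most $Cr^j$ times the initial error with a moderate $C$. This paper studies the best possible relation between $n_c$, $r$, and $C$.

We consider the two-grid error propagator

$$E_{TG}(P,R)=(I-M^{-1}A)^{\nu_2}\big(I-P(RAP)^{-1}RA\big)(I-M^{-1}A)^{\nu_1},\tag{1.1}$$

with relaxation $M$, interpolation $P\in\mathbb C^{n\times n_c}$, restriction $R\in\mathbb C^{n_c\times n}$, nonsingular $RAP$, and $\nu=\nu_1+\nu_2\ge1$ relaxation steps. As in [1], $M$ is nonsingular and $M^{-1}A$ is diagonalizable. Errors are measured in the eigenvector norm of [12]. We obtain three results.

- Theorem 5.1 extends the main theorem of [1] by letting each coarse unknown serve a whole group of eigenvectors. It gives $P$ and $R$ in closed form, together with a norm in which $\|E_{TG}\|$ is known exactly.
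- Theorem 5.2, the main result, determines up to a universal power and factor the least distortion of an inner product norm in which some two-grid method contracts by $r$. Its constants do not depend on $n$, $n_c$, $r$, $A$, or $M$. The optimality theorem of [12] corresponds to distortion one.
- Corollaries 5.4 and 5.5 show when the eigenvector rate can be beaten with bounded transient growth, for relaxations of spectral radius at most one. Little can be gained if the eigenvalues approach $1$ within a sector. Much can be gained if they are spread along the unit circle, as happens for advection.

The tools come from the theory of interpolating sequences of Carleson [5] and Shapiro and Shields [17]. A qualitative link between unions of such sequences and finite-defect contractions that are similar to normal operators is known in operator theory; see [3, 15]. To our knowledge, the two-grid results below, with bounds uniform in $n_c$, are new. Classical arguments are credited where they are used.

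Section 2 fixes notation, and Section 3 reviews the existing theory and states the optimization problem. Section 4 proves three lemmas on groups of eigenvalues. Section 5 contains the two-grid theory, Section 6 gives examples, and Section 7 concludes.

## 2. Relaxation in eigenvector coordinates

Write $S=I-M^{-1}A$ and fix a diagonalization $M^{-1}A=V_r\Lambda V_r^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_i)$. Put $V_l^*=V_r^{-1}A^{-1}$. Then

$$AV_r=MV_r\Lambda,\qquad V_l^*A=\Lambda V_l^*M,\qquad V_l^*AV_r=I.$$

Thus the columns $\hat{\mathbf v}_i$ of $V_r$ and $\check{\mathbf v}_i$ of $V_l$ are right and left generalized eigenvectors of $(A,M)$. The eigenvalues of $S^\nu$ are

$$s_i=(1-\lambda_i)^\nu,\qquad\text{ordered so that}\quad|s_1|\ge\dots\ge|s_n|.$$

For HPD $B$, let $\|\mathbf x\|_B=(\mathbf x^*B\mathbf x)^{1/2}$. The *eigenvector norm* is given by $N=V_r^{-*}V_r^{-1}$. Any scaling of the eigenvectors is allowed. In particular, the Euclidean norm is of this form when $M^{-1}A$ is normal, and the $A$-norm is of this form when $A$ is HPD and $M$ is Hermitian.

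All lower bounds below rest on the following consequence of (1.1):

$$\operatorname{rank}(E_{TG}-S^\nu)\le n_c.\tag{2.1}$$

## 3. Review of optimal two-grid theory

The next lemma summarizes [1, Theorem 5.1 and Corollary 5.2] and [12, Theorems 3.3 and 3.5].

**Lemma 3.1.** *Let the columns of $P$ and $R^*$ be $\hat{\mathbf v}_i$ and $\check{\mathbf v}_i$ for $i\in\mathcal I$, where $|\mathcal I|=n_c<n$. Then $\rho(E_{TG})=\max_{i\notin\mathcal I}|s_i|$. For $\mathcal I=\{1,\dots,n_c\}$, the resulting operators $P_\sharp,R_\sharp$ satisfy*

$$\rho(E_{TG}(P_\sharp,R_\sharp))=\|E_{TG}(P_\sharp,R_\sharp)\|_N=|s_{n_c+1}|=\min_{P,R}\|E_{TG}(P,R)\|_N.$$

Fix a target rate $r>0$. Call an index $i$ *slow* if $|s_i|>r$, and let $k$ be the number of slow indices. By Lemma 3.1, eigenvector transfer operators reach the rate $r$ exactly when $n_c\ge k$.

Define the *distortion* of an HPD matrix $B$ by

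$$\kappa(B)=\max_{\mathbf x\ne0}\frac{\|\mathbf x\|_B}{\|\mathbf x\|_N}\Big/\min_{\mathbf x\ne0}\frac{\|\mathbf x\|_B}{\|\mathbf x\|_N}.$$

If $\|E_{TG}\|_B\le r$, then

$$\rho(E_{TG})\le r\qquad\text{and}\qquad\|E_{TG}^j\|_N\le\kappa(B)\,r^j\quad(j\ge0).\tag{3.1}$$

The quantity we study is

$$C_*(n_c,r)=\inf\big\{\kappa(B):\ \|E_{TG}(P,R)\|_B\le r\big\}.$$

The infimum runs over all HPD $B$ and all $P,R$ of coarse dimension $n_c$, with $\inf\emptyset=\infty$.

## 4. Nearly orthogonal groups of eigenvalues

Map the slow eigenvalues to the open unit disc $\mathbb D$ by

$$a_i=r/s_i,\qquad i=1,\dots,k.$$

These points are always counted with multiplicity. For $w,a\in\mathbb D$ put

$$\beta(w,a)=\frac{|w-a|}{|1-\bar aw|},\qquad g(w,a)=-\log\beta(w,a)\in(0,\infty].$$

We use standard properties of the pseudohyperbolic distance $\beta$ [9, Chapter I]. It is a metric, and analytic self-maps of $\mathbb D$ do not increase it. It also satisfies

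$$1-\beta(w,a)^2=\frac{(1-|w|^2)(1-|a|^2)}{|1-\bar aw|^2},\qquad\beta(w,a)\le\frac{\beta(w,c)+\beta(c,a)}{1+\beta(w,c)\beta(c,a)}.\tag{4.1}$$

Let $g_1(w)\ge\dots\ge g_k(w)$ be the numbers $g(w,a_i)$ in decreasing order, and set $g_i(w)=0$ for $i>k$. The *crowding index* of the slow eigenvalues is

$$L(m,r)=\sup_{w\in\mathbb D}\ \max\Big\{g_{m+1}(w),\ \frac1m\sum_{i>m}g_i(w)\Big\}.\tag{4.2}$$

Thus the $m$ points nearest to $w$ are ignored, and the others are weighted by their proximity to $w$.

The *interaction* within a set $\mathcal I$ of slow indices is

$$x(\mathcal I)=\max_{i\in\mathcal I}\sum_{j\in\mathcal I\setminus\{i\}}g(a_i,a_j).$$

The number $e^{-x(\mathcal I)}$ is Carleson's separation constant. Passing to a subset does not increase the interaction.

The first lemma is a quantitative form of the Shapiro–Shields theorem [17]. Its proof uses the Vinogradov–Senichkin argument [15], and we include it to obtain explicit constants.

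**Lemma 4.1.** *Let $x(\mathcal I)\le x<\infty$, $\mu_i=1-|a_i|^2$, and $\Gamma=8(1+2x)$. The matrix*

$$K_{ij}=\frac{\sqrt{\mu_i\mu_j}}{1-\bar a_ia_j},\qquad i,j\in\mathcal I,$$

*has all its eigenvalues in $[e^{-2x}/\Gamma,\ \Gamma]$.*

*Proof.* Let $\Delta_{ij}=|1-\bar a_ia_j|$ and $\gamma=1+2x$. By (4.1) and the inequality $1-\beta^2\le-2\log\beta$,

$$\sum_j\frac{\mu_i\mu_j}{\Delta_{ij}^2}\le\gamma\qquad\text{for every }i.\tag{4.3}$$

Define

$$H_{ij}=\frac{\sqrt{\mu_i\mu_j}\,(1-|a_ia_j|^2)}{\Delta_{ij}^2},\qquad X_{ij}=\frac{\mu_i^{3/2}\mu_j^{1/2}}{\Delta_{ij}^2}.$$

The matrix $K$ is positive semidefinite. So is $H-K$, whose entries are $\sqrt{\mu_i\mu_j}\sum_{p\ge1}a_i^p\bar a_j^p$. Since $1-|a_ia_j|^2\le\mu_i+\mu_j$, we have $0\le H\le X+X^T$ entrywise. Hence $\|K\|_2\le2\|X\|_2$.

Next, $\Delta_{il}\le\Delta_{ij}+|a_j-a_l|\le\Delta_{ij}+\Delta_{jl}$, and therefore

$$\Delta_{ij}^{-2}\Delta_{jl}^{-2}\le2\Delta_{il}^{-2}\big(\Delta_{ij}^{-2}+\Delta_{jl}^{-2}\big).$$

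Together with (4.3), this gives

$$(XX^T)_{il}=(\mu_i\mu_l)^{3/2}\sum_j\frac{\mu_j}{\Delta_{ij}^2\Delta_{jl}^2}\le\frac{2\gamma(\mu_i\mu_l)^{3/2}}{\Delta_{il}^2}\Big(\frac1{\mu_i}+\frac1{\mu_l}\Big)=2\gamma(X_{li}+X_{il}).$$

All entries are nonnegative, so $\|X\|_2^2\le4\gamma\|X\|_2$. Thus $\|K\|_2\le8\gamma=\Gamma$.

For the lower bound, we work in the Hardy space $H^2$ of the disc. The functions $e_i(z)=\sqrt{\mu_i}/(1-\bar a_iz)$ have Gram matrix $K$, and $\langle h,e_i\rangle=\sqrt{\mu_i}\,h(a_i)$ for $h\in H^2$. Let

$$Q(z)=\prod_{i\in\mathcal I}\frac{z-a_i}{1-\bar a_iz},$$

and let $Q_i$ be this product with its $i$th factor omitted. Then $|Q_i(a_i)|\ge e^{-x}$.

Given a vector $c$, put $h=\sum_ic_iQ_ie_i/Q_i(a_i)$, so that $\langle h,e_i\rangle=c_i$. On the unit circle, $Q_ie_i=Q\,\bar z\,\overline{e_i}$ and $|Q|=1$. The upper bound already proved therefore yields $\|h\|^2\le\Gamma e^{2x}\|c\|_2^2$. Finally,

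$$\|c\|_2^2=\Big\langle h,\sum_ic_ie_i\Big\rangle\le\sqrt\Gamma\,e^x\|c\|_2\Big\|\sum_ic_ie_i\Big\|,$$

which is the required lower bound. ∎

We now divide the slow indices into groups of small interaction. The first method is Mills's argument for splitting an interpolating sequence [9, Chapter X], used with several colors.

**Lemma 4.2.** *Let $m,\ell\ge1$ be integers and $\Phi<\infty$. Suppose each slow index $i$ has a set $J_i$ of at most $m-1$ other slow indices such that $\sum_{j\notin J_i\cup\{i\}}g(a_i,a_j)\le\Phi$. Then the slow indices split into at most $m+\ell-1$ groups, each of interaction at most $\Phi/\ell$.*

*Proof.* Color the indices with $m+\ell-1$ colors so as to minimize the sum of $g(a_i,a_j)$ over pairs of equal color. The minimum is finite, because the hypothesis allows no point to occur more than $m$ times.

Fix $i$. At least $\ell$ colors do not occur in $J_i$. For one of these, the sum of $g(a_i,a_j)$ over the indices $j\ne i$ of that color is at most $\Phi/\ell$. Giving $i$ this color cannot decrease the minimized sum. Hence the same bound holds for the present color of $i$. ∎

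Lemma 4.2 relies on spare colors. The next lemma needs none.

**Lemma 4.3.** *If $L=L(m,r)<\infty$, then the slow indices split into at most $m$ groups, each of interaction at most $32L+39$.*

*Proof.* Put $\eta=e^{-L}/10$, $U=2L+\log10$, and $\tilde g=\min\{g,\log(1/\eta)\}$. All balls below are open $\beta$-balls. By (4.2), every ball of radius $10\eta$ contains at most $m$ points, and

$$\sum_{j=1}^k\tilde g(w,a_j)\le m\log(1/\eta)+mL=mU\qquad(w\in\mathbb D).\tag{4.4}$$

*Step 1: the coloring.* Call $i$ heavy if the $\eta$-ball about $a_i$ contains more than $m/2$ points. Choose a maximal pairwise disjoint family of these balls, and call its members cores. The centers of two cores are at distance at least $9\eta$, since otherwise a ball of radius $10\eta$ would contain both cores.

The cluster of a core consists of the indices whose points lie at distance less than $2\eta$ from its center. Each cluster has at most $m$ indices, and different clusters are at least $5\eta$ apart. By maximality, every heavy index lies in a cluster. Using $m$ colors, give distinct colors to the indices within each cluster.

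Call the remaining indices free. A free index has at most $m/2-1$ other points at distance less than $\eta$. We can therefore extend the coloring so that points at distance less than $\eta$ always have different colors. Among such extensions, choose one that minimizes the sum of $g(a_i,a_j)$ over pairs of free indices of equal color.

*Step 2: free indices acting on a free index $i$.* More than $m/2$ colors are admissible for $i$, and all other points of those colors are at distance at least $\eta$ from $a_i$. By (4.4) and the recoloring argument of Lemma 4.2, the sum of $g(a_i,a_j)$ over the free $j\ne i$ having the color of $i$ is at most $2U$.

*Step 3: clustered indices acting on any index $i$.* Let $j\ne i$ be clustered and have the color of $i$. Put $\beta_0=\beta(a_i,a_j)\ge\eta$. Every point $y$ in the core of the cluster of $j$ satisfies $\beta(a_j,y)<3\eta\le\min\{3\beta_0,\,0.3\}$.

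If $\beta_0\le1/16$, then $\beta(a_i,y)\le4\beta_0\le\sqrt{\beta_0}$. If $\beta_0>1/16$, then $-\log\beta_0\le3(1-\beta_0)$, and (4.1) gives

$$g(a_i,y)\ge1-\beta(a_i,y)\ge\tfrac7{13}(1-\beta_0).$$

Since also $g(a_i,a_j)\le\log(1/\eta)$, both cases give $g(a_i,a_j)\le6\tilde g(a_i,y)$.

Average this inequality over the more than $m/2$ points in the core. Each cluster contains at most one such $j$, and the cores are disjoint. By (4.4), the sum of $g(a_i,a_j)$ over all such $j$ is at most $12U$.

*Step 4: free indices acting on a clustered index $i$.* We use an argument of Hoffman [10]. Let $\mathcal F$ be the set of free indices having the color of $i$, which we may assume nonempty. Form $Q$ and $Q_j$ for $\mathcal F$ as in Lemma 4.1, and put $\epsilon=e^{-2U}$.

By Step 2, $|Q_j(a_j)|\ge\epsilon$ for $j\in\mathcal F$. On the circle $\beta(w,a_j)=\epsilon/2$, the Schwarz–Pick lemma and the triangle inequality give $|Q_j(w)|\ge\epsilon/2$. Hence $|Q(w)|\ge\epsilon^2/4$ on these circles, while $|Q|=1$ on the unit circle. By the minimum modulus principle, $|Q|\ge\epsilon^2/4$ at all points of $\mathbb D$ outside the balls of radius $\epsilon/2$ about the $a_j$. As $\eta>\epsilon/2$, this applies at $a_i$, and so

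$$\sum_{j\in\mathcal F}g(a_i,a_j)=-\log|Q(a_i)|\le4U+\log4.$$

Adding the contributions, each color class has interaction at most $16U+\log4\le32L+39$. ∎

## 5. Optimal AMG theory with bounded transient growth

Throughout this section, $A$ and $M$ are nonsingular and $M^{-1}A$ is diagonalizable. We write

$$\Theta(x)=8(1+2x)e^x.$$

**Theorem 5.1 (Grouped transfer operators).** *Let $\mathcal I_1,\dots,\mathcal I_{n_c}$ be disjoint nonempty sets of slow indices, each of interaction at most $x<\infty$, and let $\mathcal I$ be their union. For $i\in\mathcal I_p$ put*

$$t_i=\frac{s_i}r,\qquad b_i=\sqrt{|t_i|^2-1},\qquad u_i=b_i\prod_{j\in\mathcal I_p\setminus\{i\}}\frac{t_j(\bar t_jt_i-1)}{t_i-t_j}.$$

*Let the $p$th column of $P$ and the $p$th row of $R$ be*

$$\sum_{i\in\mathcal I_p}(1-\lambda_i)^{\nu_1}u_i\,\hat{\mathbf v}_i\qquad\text{and}\qquad\sum_{i\in\mathcal I_p}(1-\lambda_i)^{-\nu_1}b_i\,\check{\mathbf v}_i^*.$$

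*Then $RAP$ is diagonal and positive definite. Moreover, there is an HPD matrix $B$ with $\kappa(B)\le\Theta(x)$ in whose inner product the singular values of $E_{TG}(P,R)$ are*

$$0\ \ (n_c\text{ times}),\qquad r\ \ (|\mathcal I|-n_c\text{ times}),\qquad|s_i|\ \ (i\notin\mathcal I).$$

*In particular, $\|E_{TG}(P,R)\|_B\le r$ if $\mathcal I$ contains every slow index.*

*Proof.* Fix one group, with vectors $b,u$ and the matrix $T=\operatorname{diag}(t_i)$. Define

$$G_{ij}=\frac{b_ib_j}{\bar t_it_j-1},\qquad\text{so that}\qquad T^*GT-G=bb^T.\tag{5.1}$$

We have $G=D^*KD$, with $K$ as in Lemma 4.1 and $D=\operatorname{diag}(a_i/|a_i|)$. Hence the eigenvalues of $G$ lie in $[e^{-2x}/\Gamma,\Gamma]$.

Comparing residues at the points $1/t_j$ and values at infinity gives

$$\sum_j\frac{b_ju_j}{wt_j-1}=1-\prod_j\frac{w-\bar t_j}{w-1/t_j}.$$

Setting $w=\bar t_i$ shows that $Gu=b$. Therefore $b^Tu=u^*Gu>0$, and

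$$\Pi_0=\frac{ub^T}{b^Tu}$$

is the $G$-orthogonal projection onto $\operatorname{span}(u)$. Since $V_l^*AV_r=I$, the matrix $RAP$ is diagonal, and its entries are the numbers $b^Tu$ of the groups.

The matrix $V_r^{-1}E_{TG}V_r$ is block diagonal. It has the entry $s_i$ for each $i\notin\mathcal I$. With $\Sigma=\operatorname{diag}(1-\lambda_i)$, its block on a group is

$$\Sigma^{\nu_2}\big(I-\Sigma^{\nu_1}\Pi_0\Sigma^{-\nu_1}\big)\Sigma^{\nu_1}=rT(I-\Pi_0).$$

By (5.1), $T$ preserves the $G$-norm on $\ker b^T=\operatorname{range}(I-\Pi_0)$. In the $G$-inner product, this block therefore has one zero singular value, and all the others equal $r$.

Define $B$ by letting $V_r^*BV_r$ have the block $G$ on each group and the identity elsewhere. The singular values are then as stated, and $\kappa(B)\le\Gamma e^x=\Theta(x)$. ∎

When all groups are singletons, $B=N$ and we recover the operators and the rate of [1, Theorem 5.1]. For general groups, Theorem 5.1 gives the following principle for $1\le m\le n$:

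> $(\ast)$ If the slow indices split into at most $m$ groups of interaction at most $x$, then distortion $\Theta(x)$ and rate $r$ are achieved with coarse dimension $m$.

Indeed, if $k\le m$, use the first $m$ eigenvectors and $B=N$. Otherwise, subdivide the groups until there are exactly $m$.

The main theorem shows that no other choice of transfer operators does much better.

**Theorem 5.2.** *Let $1\le n_c<n$ and $r>0$, and let $L=L(n_c,r)\in[0,\infty]$ be the crowding index (4.2). Then*

$$L\ \le\ \log C_*(n_c,r)\ \le\ 33L+46.\tag{5.2}$$

*If $2n_c-1\le n$, then also*

$$C_*(2n_c-1,r)\le8(1+2L)\,e^L.\tag{5.3}$$

*Proof.* Write $m=n_c$.

*Lower bound.* If $k\le m$, then $L=0$ and there is nothing to prove. Let $k>m$, and suppose that $\|E_{TG}\|_B\le r$ and $\kappa(B)=C$. Put $F=E_{TG}/r$ and $T=S^\nu/r$. For $w\in\mathbb D\setminus\{a_1,\dots,a_k\}$, define

$$\varphi(t)=\frac{t-\bar w}{1-wt}.$$

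Both $\varphi(F)$ and $\varphi(T)$ exist. For every vector $y$,

$$\|(I-wF)y\|_B^2-\|(F-\bar wI)y\|_B^2=(1-|w|^2)\big(\|y\|_B^2-\|Fy\|_B^2\big)\ge0.$$

Hence $\|\varphi(F)\|_B\le1$. Furthermore,

$$\varphi(T)-\varphi(F)=(1-|w|^2)(I-wT)^{-1}(T-F)(I-wF)^{-1}$$

has rank at most $m$ by (2.1). If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\varphi(T)$ in the $B$-inner product, it follows that $\sigma_{m+1}\le1$.

For slow $i$ we have $|\varphi(s_i/r)|=e^{g(w,a_i)}>1$, and for all other $i$ we have $|\varphi(s_i/r)|\le1$. Thus the $k$ largest moduli of eigenvalues of $\varphi(T)$ are $e^{g_1(w)},\dots,e^{g_k(w)}$. Since $\varphi(T)$ is normal in the $N$-inner product, these are also its $k$ largest singular values in that inner product. Changing the inner product gives

$$C^{-1}e^{g_i(w)}\le\sigma_i\le Ce^{g_i(w)},\qquad i\le k.$$

Taking $i=m+1$ yields $g_{m+1}(w)\le\log C$. Weyl's product inequality between eigenvalues and singular values [11, Theorem 3.3.2] gives

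$$\prod_{i=1}^ke^{g_i(w)}\le\prod_{i=1}^k\sigma_i\le\prod_{i=1}^m\sigma_i\le C^m\prod_{i=1}^me^{g_i(w)}.$$

Hence $\sum_{i>m}g_i(w)\le m\log C$. Each $g_i$ is continuous as a map into $[0,\infty]$, so both bounds extend to all $w\in\mathbb D$. Therefore $L\le\log C$.

*Upper bounds.* We may assume $L<\infty$. Lemma 4.3 and $(\ast)$ give

$$\log C_*(m,r)\le\log8+\log(79+64L)+32L+39\le33L+46.$$

For (5.3), let $J_i$ consist of the $m-1$ other points nearest to $a_i$, or of all other points if there are fewer. The sum in Lemma 4.2 is then $\sum_{j>m}g_j(a_i)\le mL$. That lemma with $\ell=m$ gives at most $2m-1$ groups of interaction at most $L$, and $(\ast)$ completes the proof. ∎

The two extremes described in the introduction can be read off from $L$. First, $L=0$ exactly when $r\ge|s_{n_c+1}|$, so the lower bound contains the optimality statement of Lemma 3.1. Second, $L<\infty$ exactly when no slow eigenvalue has multiplicity above $n_c$, which is the familiar condition from pole placement [18]. Theorem 5.2 estimates the price of every rate between these extremes. The product estimate in its proof is analogous to Bode's sensitivity integral [7].

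A bound on the powers of $E_{TG}$ is formally weaker than contraction in an equivalent norm. The next result gives an obstruction under this weaker hypothesis. Its use of rational functions and rank follows an idea familiar from matrices with displacement structure [2].

**Proposition 5.3.** *Suppose that $\|E_{TG}(P,R)^j\|_N\le Cr^j$ for all $j\ge0$, and let $J=\max\{1,\lceil\log_2C\rceil\}$. For every $z$ with $|z|>r$, at most $Jn_c$ eigenvalues satisfy $|s_i-z|<(|z|-r)/2$.*

*Proof.* A violation persists under small changes of $z$, so we may assume that $z$ is not an eigenvalue of $S^\nu$. The binomial series gives

$$\|(zI-E_{TG})^{-J}\|_N\le C(|z|-r)^{-J}\le\big(2/(|z|-r)\big)^J.$$

By (2.1), the resolvents of $E_{TG}$ and $S^\nu$ differ by a matrix of rank at most $n_c$. Their $J$th powers therefore differ by a matrix of rank at most $Jn_c$. Hence at most $Jn_c$ of the $N$-singular values of $(zI-S^\nu)^{-J}$ exceed the displayed bound. These singular values are the numbers $|z-s_i|^{-J}$. ∎

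For relaxations with $\rho(S)\le1$, the results reduce to a simple count. Define

$$d(\delta)=\max_{|\zeta|=1}\#\{i:\ |s_i-\zeta|<\delta\}.$$

**Corollary 5.4 (Local counting).** *Let $\rho(S)\le1$ and $0<\delta\le1/2$.*

1. *If $n_c\ge8\,d(2\delta)$, then some $P,R$ satisfy $\|E_{TG}^j\|_N\le66\,(1-\delta)^j$ for all $j\ge0$.*
2. *If some $P,R$ satisfy $\|E_{TG}^j\|_N\le C(1-\delta)^j$ for all $j\ge0$, then $n_c\ge d(\delta/2)/J$, with $J$ as in Proposition 5.3.*

*Proof.* Part 2 is Proposition 5.3 with $|z|=1$.

For part 1, put $r=1-\delta$ and $d=d(2\delta)$. We may assume that slow indices exist, so that $d\ge1$. A slow eigenvalue whose argument is within $\delta$ of $\arg\zeta$ lies at distance less than $2\delta$ from $\zeta$. Thus every closed sector of angle $2\delta$ contains at most $d$ of the points $a_i$.

Let $\theta\in(0,\pi]$ be the angle between $a_i$ and $a_j$. Since $|a_i|\ge r$, we have $\mu_i/|a_i|\le1/r-r\le3\delta$. Also $|a_i-a_j|^2\ge4|a_ia_j|\sin^2(\theta/2)$. By (4.1),

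$$g(a_i,a_j)=\frac12\log\Big(1+\frac{\mu_i\mu_j}{|a_i-a_j|^2}\Big)\le\frac{9\delta^2}{8\sin^2(\theta/2)}\le\frac{9\pi^2\delta^2}{8\theta^2}.$$

Let $J_i$ consist of the other slow indices at angle at most $5\delta$ from $a_i$. There are at most $5d-1$ of them. The remaining indices contribute at most

$$2d\cdot\frac{9\pi^2}8\sum_{p\ge3}\frac1{(2p-1)^2}<3d.$$

Lemma 4.2 with $m=5d$ and $\ell=3d$ gives fewer than $8d$ groups of interaction at most $1$. Now apply $(\ast)$ and (3.1), using $\Theta(1)=24e<66$. ∎

Eigenvector transfer operators need one coarse unknown for every eigenvalue with $|s_i|>1-\delta$, all the way around the circle. By Corollary 5.4, only the most crowded neighborhood matters. The two counts are comparable when the slow eigenvalues gather at a single point.

**Corollary 5.5 (Sectorial spectra).** *Suppose that $|1-s_i|\le\alpha(1-|s_i|)$ for all $i$ and some $\alpha\ge1$. Suppose also that some $P,R$ satisfy $\|E_{TG}^j\|_N\le C(1-\delta)^j$ for all $j\ge0$, where $0<\delta<1$. If $Jn_c<n$, with $J$ as in Proposition 5.3, then*

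$$1-|s_{Jn_c+1}|\ge\frac\delta{2\alpha}.$$

*Proof.* Otherwise $Jn_c+1$ eigenvalues lie at distance less than $\delta/2$ from $1$, which contradicts Proposition 5.3. ∎

For such spectra, the operators of [1] with $J$ times as many coarse unknowns match the gap of any competing method up to the factor $2\alpha$. This includes HPD problems with a convergent symmetrized relaxation, for which $\alpha=1$.

**Remark 5.6 (Real transfer operators).** Let $A$ and $M$ be real, and choose the columns of $V_r$ closed under conjugation, so that $N$ is real. The upper bounds then hold with real $P$ and $R$ of at most twice the coarse dimension.

To see this, let $\mathcal W$ be the span of the slow eigenvectors, and take $B$ from Theorem 5.1 with every slow index in a group. By (5.1), the form $\|S^\nu y\|_B^2-r^2\|y\|_B^2$ is positive semidefinite of rank $n_c$ on $\mathcal W$. Replace $B$ by $(B+\bar B)/2$. This does not increase the distortion, and the form becomes real and positive semidefinite of rank at most $2n_c$.

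On $\mathcal W$, let $\Pi_0$ be the orthogonal projection, in the new inner product, along the kernel of this form. Put $\Pi=S^{\nu_1}\Pi_0S^{-\nu_1}$ on $\mathcal W$, and $\Pi=0$ on the other eigenvectors. Factor the real projection $\Pi$ as $PY$ with real $P,Y$ and $YP=I$, and set $R=YA^{-1}$. The computation in Theorem 5.1 again gives contraction by $r$.

**Remark 5.7 (Other norms).** Replacing the reference norm $N$ by the Euclidean norm changes $C_*$ by at most a factor $\|V_r\|_2\|V_r^{-1}\|_2$ in either direction. The Euclidean conclusions are therefore weak when the eigenvectors are badly conditioned.

## 6. Examples

We consider first-order upwind advection on $n$ points with antiperiodic boundary conditions. Here $A=I-Z$, where $Z\mathbf e_j=\mathbf e_{j+1}$ for $0\le j<n-1$ and $Z\mathbf e_{n-1}=-\mathbf e_0$. The matrix $Z$ is unitary, with eigenvalues $e^{\mathrm i\theta}$ for the odd multiples $\theta\in(-\pi,\pi]$ of $\pi/n$. Thus $A$ is nonsingular and we may take $N=I$. We use $\nu_1=1$ and $\nu_2=0$, as in [1].

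### 6.1. Jacobi relaxation: the lower bound is attained

For $M=I$ we have $S=Z$, and all $|s_i|=1$. By Lemma 3.1, no eigenvector transfer operators with $n_c<n$ give a convergent method.

Let $n=\ell n_c$ with $\ell\ge2$, and let $0<r<1$. Taking $w=0$ in (4.2) gives $L\ge(\ell-1)\log(1/r)$.

Conversely, let $P$ have the columns $\mathbf e_j$ with $j$ divisible by $\ell$, and put $R=P^TA^{-1}$. Then $E_{TG}=(I-PP^T)Z$. This operator has norm $r$ with respect to

$$\|\mathbf x\|_B^2=\sum_jr^{2(j\bmod\ell)}|x_j|^2,$$

and $\kappa(B)=r^{-(\ell-1)}$. Hence

$$C_*(n_c,r)=e^L=r^{-(\ell-1)}.$$

The lower bound in (5.2) is therefore an equality for every $r\in(0,1)$.

### 6.2. Damped Jacobi relaxation: a quadratic improvement

For $M=2I$, the eigenvalues $s=(1+e^{\mathrm i\theta})/2$ are equally spaced on a circle of diameter one, and $|s|=\cos(\theta/2)$. The gap of the best eigenvector transfer operators satisfies

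$$1-|s_{n_c+1}|\le\frac{\pi^2(n_c+1)^2}{8n^2}.$$

For $\delta<1/4$, a disc of radius $2\delta$ meets this circle in an arc of central angle at most $2\arcsin(4\delta)\le4\pi\delta$. Hence $d(2\delta)\le2n\delta+1$. For $8<n_c<n$, Corollary 5.4 provides transfer operators with

$$\|E_{TG}^j\|_2\le66\Big(1-\frac{n_c-8}{16n}\Big)^j\qquad(j\ge0).$$

This order is optimal. Since $|1-s|\le|\theta|/2$, we have $d(\delta/2)\ge n\delta/\pi-1$. By Proposition 5.3, any bound $\|E_{TG}^j\|_2\le C(1-\delta)^j$ valid for all $j$ forces $\delta\le\pi(Jn_c+1)/n$.

Thus, for $n_c\ge16$, a fixed error reduction takes $O(n/n_c)$ cycles with grouped operators. In the worst case, it takes at least a constant times $(n/n_c)^2$ cycles with eigenvector operators.

## 7. Conclusion

For nonsingular $A$ and $M$ with $M^{-1}A$ diagonalizable, we have determined, up to a universal power and factor, how far one must move from the eigenvector norm to obtain a two-grid contraction at a prescribed rate. One coarse unknown can serve many slow modes if their eigenvalues are well separated in the pseudohyperbolic metric. The crowding index measures the extent to which this is possible for all transfer operators. It explains why the operators of [1] are nearly optimal for diffusion, and why they can be far from optimal for advection.

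The constants in (5.2) have not been optimized, and we do not have an exact formula for $C_*$ in general. Like those of [1], our transfer operators require eigenvectors and are generally dense, so they serve as a benchmark for practical methods. Sparse and multilevel versions remain open.

## References

1. A. Ali, J. J. Brannick, K. Kahl, O. A. Krzysik, J. B. Schroder, and B. S. Southworth, *Generalized optimal AMG convergence theory for nonsymmetric and indefinite problems*, arXiv:2401.11146.
2. B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.
3. N.-E. Benamara and N. Nikolski, *Resolvent tests for similarity to a normal operator*, Proc. London Math. Soc., 78 (1999), pp. 585–626.
4. J. Brannick, F. Cao, K. Kahl, R. D. Falgout, and X. Hu, *Optimal interpolation and compatible relaxation in classical algebraic multigrid*, SIAM J. Sci. Comput., 40 (2018), pp. A1473–A1493.
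5. L. Carleson, *An interpolation problem for bounded analytic functions*, Amer. J. Math., 80 (1958), pp. 921–930.
6. G. Ciaramella and T. Vanzan, *On the asymptotic optimality of spectral coarse spaces*, arXiv:2103.09598.
7. J. S. Freudenberg and D. P. Looze, *Right half plane poles and zeros and design tradeoffs in feedback systems*, IEEE Trans. Automat. Control, 30 (1985), pp. 555–565.
8. L. García Ramos and R. Nabben, *On optimal algebraic multigrid methods*, arXiv:1906.01381.
9. J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
10. K. Hoffman, *Bounded analytic functions and Gleason parts*, Ann. of Math., 86 (1967), pp. 74–111.
11. R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.
12. O. A. Krzysik, B. S. Southworth, G. A. Wimmer, A. Ali, J. Brannick, and K. Kahl, *Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems*, arXiv:2505.05598.
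13. R. Nabben and L. Rooch, *Optimal transfer operators for nonsymmetric two-grid methods*, arXiv:2604.21648.
14. R. Nabben and L. Rooch, *Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods*, arXiv:2604.21815.
15. N. K. Nikol'skiĭ, *Treatise on the Shift Operator*, Springer, 1986.
16. *(Number not used.)*
17. H. S. Shapiro and A. L. Shields, *On some interpolation problems for analytic functions*, Amer. J. Math., 83 (1961), pp. 513–532.
18. W. M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control, 12 (1967), pp. 660–665.
19. J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer., 26 (2017), pp. 591–721.
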